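# A Reduction from Probability Estimation to Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether good experts are easier to imitate than arbitrary ones. An apprentice watching an optimal expert appears to need only one good action in each state, and not the probabilities with which the expert chooses among good actions. We prove that when the dynamics are unknown and the horizon is long, this shortcut does not exist for any nontrivial class of stochastic policies. Any algorithm that imitates optimal experts to a fixed accuracy for $H$ steps from $m$ demonstrations can be converted into an estimator of the expert's action probabilities with squared Hellinger error $O((\log m)/H)$. The conversion is black-box and has polynomial overhead. Consequently, class by class, three problems are polynomially equivalent in both data and time: imitating optimal experts, imitating arbitrary experts, and estimating probabilities. We also prove that, with the number of demonstrations held fixed, a promise of optimality extends the horizon that can be imitated by at most a factor of $O(\log m)$. Both logarithms are necessary.

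## 1 Introduction

In *apprenticeship learning* [1], an apprentice observes an expert and must then perform about as well under a reward function that it does not know. Syed & Schapire [2] reduced this problem to classification. Their bound on the lost value is of order $\sqrt\epsilon$ for a classifier with error $\epsilon$, and improves to order $\epsilon$ when the expert is optimal. They concluded that good experts are easier to imitate.

Their explanation suggests a much larger saving than their bound does. If an optimal expert randomizes between two actions, then both are optimal, and the apprentice has no reason to learn the odds. The set of good actions may be simple even when the expert's way of choosing among them is too complicated to learn. Classification error cannot capture this, since it includes the expert's own randomness. The same idea motivates recent methods that try to match the expert's return without matching its distribution [7, 8, 9], and in one-step problems the saving can be unbounded [7]. For which classes of experts does the saving survive in sequential problems?

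We answer this question with a reduction in the opposite direction, from supervised learning to apprenticeship learning. Call a class of policies *trivial* if every state has an action to which all policies in the class give positive probability. Playing those actions matches an optimal expert with no demonstrations at all. For every other class, we prove two results.

First, an apprentice for optimal experts can be boosted into an estimator of the expert's entire action distribution (Theorem 1). The apprentice may practice in the environment, and it needs to work only for experts who never fail. If it also tolerates experts who fail with tiny probability, the conclusion extends to trivial classes, and to apprentices that know the reward function. Since estimating probabilities suffices to imitate any expert, a class admits an efficient apprentice for optimal experts exactly when it admits an efficient probability estimator.

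Second, if optimal experts can be imitated for $T$ steps from $m$ demonstrations, then all experts can be imitated for about $T/\log m$ steps from the same number of demonstrations (Theorem 2).

Both results hold for each policy class separately, and in the worst case over environments. They are compatible with faster rates for good experts at a fixed horizon, and with savings that come from known or structured dynamics.

## 2 Related Work

Ross & Bagnell [3] and Syed & Schapire [2] gave reductions from imitation to classification. Foster *et al.* [6] showed that maximum likelihood imitates any expert from a finite class, and proved lower bounds for particular classes. Rajaraman *et al.* showed that optimality does not improve the tabular minimax rate when the dynamics are unknown [4], but can help when they are known [5]. Joshi *et al.* [7] learn from optimal demonstrations in contextual bandits where distribution matching is impossible, and Moulin *et al.* [8] avoid modeling the expert under structural assumptions on the MDP.

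The closest result is due to Viano *et al.* [9]. They construct instances in which the expert's value function lies in a small known class, yet every offline learner must pay for the number of states or the complexity of the policy class. Our results apply to every nontrivial class. They also transfer computational hardness, and Theorem 1 covers learners that interact with the environment, such as [17]. Sriraman *et al.* [10] prove exponential offline lower bounds for a different goal, that of competing with a clean expert given corrupted demonstrations.

Several of our ingredients have precedents. Kearns & Schapire [11] distinguished learning a decision rule from learning a model of probability. Richens *et al.* [12] use long-horizon counting goals to extract transition probabilities from a goal-conditioned agent. An undemonstrated state with an unknown correct action is a standard obstacle [4]. We hide information in randomly drawn states as in steganography [13], and our boosting step is greedy mixture estimation [14]. Section 6 uses the classical case of Alberti's variational formula for fidelity [15].

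## 3 Preliminaries

The state space $\mathcal S$ is countable, and the action space $\mathcal A$ has $k\ge2$ elements. We fix a nonempty class $\Pi$ of stationary policies, where $\pi(s,a)$ is the probability of action $a$ in state $s$. As in [2], an *expert* for horizon $H$ may be nonstationary: $\pi^E=(\pi^E_1,\dots,\pi^E_H)\in\Pi^H$.

At each of $H$ steps, an *environment* presents either a state, in which the agent acts, or the symbol $\bot$, in which case no action is taken. What it presents may depend on the whole history. The trajectory $\tau$ earns a total reward $R(\tau)\in[0,1]$, and $V(\pi^E)$ is the expert's expected reward. The expert is *perfect* if $V(\pi^E)=1$. A perfect expert is in particular optimal.

We call an environment *Markov* if it has the following special form. It has an initial distribution and a time-independent transition function, and $\bot$ is absorbing. Its reward is $0$ if the trajectory contains a pair from a set $F\subseteq\mathcal S\times\mathcal A$ of *fatal* pairs, and $1$ otherwise.

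An *apprentice* $L$ is a randomized procedure that knows $\Pi$ and $H$, but not the environment or the expert. It receives $m$ independent expert trajectories, plays $r$ practice episodes, and then plays a final episode. It sees no rewards, and its actions may depend on everything it has seen. It is *passive* if $r=0$. We write $V(L)$ for its expected final reward, averaged over all randomness, including the demonstrations. We assume that $L$ returns an action, within its time bound, on every input.

A *fork of strength* $\kappa>0$ is a state $s^\circ$ together with policies $\pi^1,\dots,\pi^J\in\Pi$, such that each action has probability zero at $s^\circ$ under at least $\kappa J$ of these policies. Every nontrivial class has a fork of strength $1/k$. Every class containing two distinct deterministic policies has one of strength $1/2$. In a trivial class, playing the commonly supported actions produces only trajectories that the expert could have produced, so it is perfect whenever the expert is.

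For distributions $p,p'$ on a countable set, the squared Hellinger distance is
$$h(p,p')=1-\sum_x\sqrt{p(x)p'(x)}=\tfrac12\|\sqrt p-\sqrt{p'}\|_2^2 .$$
It is related to total variation distance by $h\le \mathrm{TV}\le\sqrt{2h}$.

## 4 Definition and Justification of the Reduction

In *probability estimation*, a learner receives independent examples $(s,a)$ with $s\sim D$ and $a\sim\pi(s,\cdot)$. The distribution $D$ and the policy $\pi\in\Pi$ are arbitrary and unknown. The learner outputs a stationary policy $g$, not necessarily in $\Pi$, whose error is
$$\mathrm{err}(g)=E_{s\sim D}\,h\big(\pi(s,\cdot),g(s,\cdot)\big).$$
A solution to this problem suffices to imitate any expert. This is known (see [6, 16]), and we include a short proof.

**Lemma 1.** *Let $g=(g_1,\dots,g_H)$ be a policy. Let $h_t=h(\pi^E_t(s_t,\cdot),g_t(s_t,\cdot))$, with $h_t=0$ at $\bot$, and let $\Sigma$ be the expectation of $\sum_t h_t$ under the expert. In every environment, $V(g)\ge V(\pi^E)-6\sqrt\Sigma$.*

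*Proof.* Along an expert trajectory, let $Z_t=\sqrt{g_t(s_t,a_t)/\pi^E_t(s_t,a_t)}-1$, with $Z_t=0$ at $\bot$, and let $Y=\prod_t(1+Z_t)$. The total variation distance between the two trajectory distributions is $E(1-Y^2)_+\le2E(1-Y)_+$. We have
$$(1-Y)_+\le\Big|\sum_tZ_t\Big|+4\sum_tZ_t^2 .$$
This is immediate if some $Z_t<-1/2$. Otherwise it follows from $1-Y\le-\ln Y$ and the inequality $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$.

Given the history through $s_t$, the variable $Z_t$ has mean $-h_t$ and second moment at most $2h_t$. By orthogonality of martingale differences, $E|\sum_tZ_t|\le\Sigma+\sqrt{2\Sigma}$. The distance is therefore at most $\min\{1,\,3\sqrt\Sigma+18\Sigma\}\le6\sqrt\Sigma$. $\square$

Our reduction is a converse to this lemma. The next example shows that a converse must use a long horizon, and it sets the limit on what we can prove. Let $\mathcal S$ be infinite, $\mathcal A=\{0,1\}$ and $0<\nu\le1/2$. Let $\Pi_\nu$ consist of all policies that are deterministic at one state $s^\circ$ and satisfy $\pi(s,0)\in\{0,\nu\}$ elsewhere. This class has a fork of strength $1/2$.

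**Proposition 1.** *For the class $\Pi_\nu$:*

1. *If $m\ge4/\nu^2$ and $H\le(\ln m)/(4\nu)$, some passive apprentice has $V(L)\ge3/4$ whenever the expert is perfect.*
2. *No estimator, with any fixed number of examples, guarantees expected error below $\nu/9$.*
3. *At horizon $2\lceil6/\nu\rceil$, no passive apprentice, with any fixed number of demonstrations, guarantees $V(L)\ge V(\pi^E)-1/2$ for all experts.*

*Proof.* (1) Let $\bar\pi$ play the expert's action at $s^\circ$ and action $1$ elsewhere. A history with at most $t$ actions is at most $(1-\nu)^{-t}$ times as likely under $\bar\pi$ as under the expert. In particular, $\bar\pi$ is perfect. The apprentice can follow $\bar\pi$ unless it reaches $s^\circ$ at a time when no demonstration did. If the expert is at $s^\circ$ at time $t$ with probability $p_t$, then
$$1-V(L)\le\sum_{t=1}^H(1-\nu)^{-(t-1)}p_t(1-p_t)^m\le\frac{e^{2\nu H}}{2\nu m}\le\frac14 .$$

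(2) Let $D$ be uniform on a very large set not containing $s^\circ$, and choose each $\pi(s,0)$ by a fair coin. The two candidate distributions at a state satisfy $\|\sqrt p-\sqrt{p'}\|^2\ge\nu$. So any prediction at an unseen state has expected error at least $\nu/8$.

(3) Draw the states independently from this $D$, and toss a separate coin for each $\pi^E_t(s,0)$. Give reward $1$ if action $0$ is played at least twice, and only where the expert could have played it. On average the expert earns at least $1-2e^{-3}>0.9$. The apprentice earns at most $1/4+o(1)$ as the set grows. $\square$

## 5 Guarantee for Efficient Apprentices

**Theorem 1.** *Let $L$ be an apprentice for horizon $H\ge2$ that uses $m$ demonstrations and $r$ practice episodes. Suppose that one of the following holds.*

*(a) $\Pi$ has a fork of strength $\kappa$, and $V(L)\ge1-\kappa/2$ in every Markov environment with a perfect expert. In this case put $\Delta=1$.*

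*(b) For some $\Delta\in(0,1]$, we have $V(L)\ge1/2$ in every Markov environment with a stationary expert of value at least $1-\Delta$. In this case $\Pi$ is arbitrary, and $L$ may be told the reward function.*

*Then there is an estimator that, for every $D$ and every $\pi\in\Pi$, with probability at least $1-\delta$ outputs $g$ with*
$$\mathrm{err}(g)\le\frac{20\ln\big(100(m+r+1)/\Delta\big)}{H-1}.$$
*It uses $L$ as a black box, and needs no knowledge of $\Pi$ except the state $s^\circ$ in case (a). The number of examples, the number of calls to $L$, and the remaining time needed to compute and evaluate $g$ are polynomial in $m,r,H,k$ and $\ln(1/\delta)$.*

By parts 1 and 2 of Proposition 1, the order $(\log m)/H$ in case (a) cannot be improved.

To state the main consequence, consider classes indexed by a size parameter $d$. Assume that $k$ and the length of a state are polynomial in $d$, and that a fork of strength $\kappa\ge1/k$ is given. *Efficient* means that data, episodes and time are polynomial in whichever of $d,H,1/\epsilon,1/\delta$ apply.

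**Corollary 1.** *The following are equivalent.*

1. *Some efficient apprentice, with practice allowed, has $V(L)\ge1-\kappa/2$ for perfect experts in Markov environments.*
2. *Some efficient estimator achieves error $\epsilon$ with probability $1-\delta$.*
3. *Some efficient passive apprentice has $V(L)\ge V(\pi^E)-\epsilon$ for all experts in all environments.*

*The equivalence also holds if running time is ignored. It holds with no fork if the guarantee in (1) is replaced by $V(L)\ge1/2$ whenever $V(\pi^E)\ge1-e^{-\sqrt H}$.*

For example, take the subclass of $\Pi_{1/4}$ in which $4\pi(s,0)$ is a pseudorandom function [18] of $s\in\{0,1\}^d$. Away from the fork, action $1$ is always the expert's most likely action, and a perfect expert is always willing to play it. Polynomially many demonstrations suffice for imitation [6]. Yet no efficient apprentice can imitate the perfect experts in this class, because an efficient estimator would predict the pseudorandom function at a fresh point.

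Our strategy for proving Theorem 1 is to build an environment that tests whether the agent's actions look more like $\pi$ than like our current estimate $g$. An agent that fails the test is sent to the fork. The expert knows what to do there, so it remains perfect. But it fails so rarely that the apprentice never sees it there, and so the apprentice must pass the test.

There are two obstacles. The reduction cannot run the test, since it does not know $\pi$. And a Markov environment has no place to store the running score. We handle both by showing that, until the apprentice first passes, a suitable Markov environment is indistinguishable from a simple simulation.

Throughout this section, let
$$n=H-1,\qquad N=m+r+1,\qquad \Lambda=\ln\frac{100N}\Delta,\qquad \epsilon=\frac{4\Lambda}n,\qquad \beta=\frac\epsilon{16k},$$
$$B=\lceil n\ln(1/\beta)\rceil,\qquad M=n(2nB+1),\qquad K=Nn,\qquad \xi=\frac{\epsilon^2}{512M^2K^2}.$$
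The claimed error is $5\epsilon$, so we may assume $\epsilon<1/5$. Since $1/\epsilon\le H$, both $1/\beta$ and $1/\xi$ are polynomially bounded. In case (b), let $s^\circ$ be any state. Call $D$ *diffuse* if $D(s^\circ)=0$ and $D(s)\le\xi$ for all $s$.

**The simulation.** A *rehearsal* runs $L$ with fresh coins as follows. Each demonstration consists of $n$ fresh examples followed by $\bot$. In each of its $r+1$ episodes, $L$ is shown $n$ fresh states from $D$ followed by $s^\circ$, whatever it does. Just before each fresh state, we record the coins and the transcript so far. This defines a classifier $f:\mathcal S\to\mathcal A$, where $f(s)$ is the action $L$ would take if shown $s$ next. A rehearsal thus yields $(r+1)n$ classifiers.

**The test.** For the next three lemmas, fix a diffuse $D$, a policy $\pi\in\Pi$, and an estimate $g$ with $g\ge\beta$ everywhere and $\mathrm{err}(g)\ge\epsilon$. Define
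$$w(s,a)=\frac{\pi(s,a)+g(s,a)}{2g(s,a)},\qquad \ell(s,a)=\lfloor n\ln w(s,a)\rfloor .$$
Since $1/2\le w\le1/\beta$, we have $|\ell|\le B$. A sequence of $n$ state-action pairs *passes* if $\sum_t\ell(s_t,a_t)\ge2n\Lambda$, and *fails* otherwise. Writing $W=\prod_tw(s_t,a_t)$, we have
$$\text{pass}\ \Rightarrow\ W\ge e^{2\Lambda},\qquad\qquad \text{fail}\ \Rightarrow\ W<e^{2\Lambda+1}.\tag{1}$$
Let $\psi(s)=1-E_{a\sim\pi(s,\cdot)}[1/w(s,a)]$. The harmonic mean is at most the geometric mean, so
$$1\ge\psi(s)=1-\sum_a\frac{2\pi(s,a)g(s,a)}{\pi(s,a)+g(s,a)}\ge h\big(\pi(s,\cdot),g(s,\cdot)\big),\quad\text{and hence}\quad E_D[\psi]\ge\epsilon.\tag{2}$$

**The environment.** A *color* is a pair of integers $(t,u)$ with $1\le t\le n$ and $|u|\le nB$. There are $M$ colors. Give each state $s\ne s^\circ$ an independent uniformly random color $\phi(s)$. Let $\sigma_c$ be the $D$-mass of the states with color $c$, and let $D_c$ be $D$ conditioned on those states. If $c$ is not a color or $\sigma_c=0$, let $D_c$ be concentrated on $\bot$.

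The initial distribution is $D_{(1,0)}$. Suppose action $a$ is taken in a state $s$ of color $(t,u)$, and put $u'=u+\ell(s,a)$.

- If $t<n$, the next state is drawn from $D_{(t+1,u')}$.
- If $t=n$, the next state is $\bot$ when $u'\ge2n\Lambda$, and $s^\circ$ otherwise.

The state $s^\circ$ leads to $\bot$. These dynamics are Markov and time-independent. Along any trajectory, the color of the current state records the time and the score so far. So $s^\circ$ is visited only at time $H$, and only after a failed test.

In case (a), draw $j$ uniformly from $\{1,\dots,J\}$. The fatal pairs are the pairs $(s^\circ,a)$ with $\pi^j(s^\circ,a)=0$, and the expert is $(\pi,\dots,\pi,\pi^j)$. In case (b), the fatal pairs are all pairs $(s^\circ,a)$, and the expert is $(\pi,\dots,\pi)$. The latter reward function is fixed, so a rehearsal can reveal it to $L$.

A *real run* draws this environment and runs $L$ in it. In either a real run or a rehearsal, let $G$ be the event that all $m$ demonstrations complete $n$ steps and pass, while all $r+1$ episodes of $L$ complete $n$ steps and fail.

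**Lemma 2.** $\Pr_{\rm real}(G)\le\frac12+\frac1{32}$.

*Proof.* In case (a), the expert is perfect for every $\phi$ and $j$. The index $j$ affects what $L$ sees only through demonstrations that reach $s^\circ$, and on $G$ there are none. So conditioned on $G$ and on the last action of $L$, the index $j$ is uniform. That action is taken at $s^\circ$, so it is fatal with probability at least $\kappa$. The hypothesis on $L$ now gives $\kappa\Pr(G)\le\kappa/2$.

In case (b), we first show that the expert is usually good enough. For each color $c$, let
$$X_c=\sum_sD(s)\big(\psi(s)-\tfrac34\epsilon\big)\mathbf 1\{\phi(s)=c\}.$$
By (2), $E[X_c]\ge\epsilon/(4M)$, and $\mathrm{Var}(X_c)\le\sum_sD(s)^2/M\le\xi/M$. By Chebyshev's inequality and the union bound, every $X_c$ is positive except with probability $16M^2\xi/\epsilon^2\le1/32$.

For such a coloring, $E_{D_c}[\psi]\ge\frac34\epsilon$ for every $c$. An expert trajectory then has $E[1/W]\le(1-\frac34\epsilon)^n\le e^{-3\Lambda}$. By (1) and Markov's inequality, it fails with probability at most $e^{1-\Lambda}\le\Delta$. Hence $V(L)\ge1/2$ for this coloring. Since $L$ earns nothing on $G$, the lemma follows. $\square$

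The next lemma shows that the colors are hidden from the apprentice.

**Lemma 3.** $\Pr_{\rm rehearsal}(G)\le\Pr_{\rm real}(G)+\frac1{256}$.

*Proof.* Fix the coins of $L$. An outcome in $G$ is specified by the $K$ drawn states $x_1,\dots,x_K$ and the $mn$ expert actions. These determine the same transcript, and so the same actions of $L$, in both experiments. They also determine the color $c_i$ that $x_i$ must have in a real run, namely its time step and the preceding score in its trajectory.

If the outcome has probability $p>0$ in a rehearsal, its probability in a real run is
$$p\cdot E_\phi\prod_{i=1}^K\frac{\mathbf 1\{\phi(x_i)=c_i\}}{\sigma_{c_i}},$$
where $0/0$ is read as $0$. Suppose the $x_i$ are distinct. Then the event $C$ that $\phi(x_i)=c_i$ for all $i$ has probability $M^{-K}$, and $E[\sigma_c\mid C]\le1/M+K\xi$ for every $c$. The function $y\mapsto\prod_i1/y_i$ is convex on the positive orthant. By Jensen's inequality, the real probability is
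$$p\cdot E\Big[\prod_i\frac1{M\sigma_{c_i}}\,\Big|\,C\Big]\ge p\,(1+MK\xi)^{-K}\ge p\,(1-MK^2\xi).$$
In a rehearsal, the $x_i$ are distinct except with probability $K^2\xi$. Summing over outcomes, $\Pr_{\rm rehearsal}(G)$ exceeds $\Pr_{\rm real}(G)$ by at most $(M+1)K^2\xi\le1/256$. $\square$

So the apprentice often passes the test in a rehearsal, although a rehearsal involves neither the test nor $g$. This makes it a weak learner. Define the *edge* of a classifier $f$ by
$$\mathrm{edge}(f)=E_{s\sim D,\ a\sim\pi(s,\cdot)}\left[\frac{\mathbf 1\{f(s)=a\}}{g(s,a)}\right]-1 .$$

**Lemma 4.** *With probability at least $1/3$, a rehearsal yields a classifier with edge at least $\epsilon/2$.*

*Proof.* By (2), a demonstration in a rehearsal has $E[1/W]\le(1-\epsilon)^n\le e^{-4\Lambda}$. By (1), it fails with probability at most $e^{1-2\Lambda}\le1/(100N)$. Together with Lemmas 2 and 3, this shows that some episode of $L$ passes with probability at least $1-\frac12-\frac1{32}-\frac1{256}-\frac1{100}>0.45$.

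Consider one episode, with classifiers $f_1,\dots,f_n$. Each state $s_t$ is fresh and $a_t=f_t(s_t)$. So the conditional mean of $w(s_t,a_t)$, given the coins and the past, is $1+\mathrm{edge}(f_t)/2$. Therefore
$$W\Big/\prod_t\big(1+\mathrm{edge}(f_t)/2\big)$$
is nonnegative and has mean $1$. If the episode passes and all its edges are below $\epsilon/2$, this ratio is at least $e^{2\Lambda-n\epsilon/4}=e^\Lambda$. The probability that this happens in any episode is at most $Ne^{-\Lambda}\le1/100$. $\square$

We can now prove the theorem by boosting.

*Proof of Theorem 1.* First suppose that $D$ is diffuse. Let $T=\lfloor256\ln k/(\epsilon\beta)^2\rfloor+1$ and $\lambda=\epsilon\beta^2/16$. Start with the uniform policy $g$, and repeat the following at most $T$ times.

1. Run $O(\log(T/\delta))$ independent rehearsals.
2. Estimate the edge of each resulting classifier to within $\epsilon/8$ from fresh examples.
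3. If no estimate is at least $3\epsilon/8$, output $g$. Otherwise take a classifier $f$ whose estimate is, put $\tilde f(s,a)=\beta+(1-k\beta)\mathbf 1\{f(s)=a\}$, and replace $g$ by $(1-\lambda)g+\lambda\tilde f$.

We always have $g\ge\beta$, so polynomially many examples suffice in step 2 by Hoeffding's inequality. With probability at least $1-\delta/2$, all estimates are accurate and, by Lemma 4, every round with $\mathrm{err}(g)\ge\epsilon$ finds a classifier with edge at least $\epsilon/2$. On this event, any output has error below $\epsilon$.

It remains to show that an output occurs. A chosen $f$ has edge at least $\epsilon/4$. So for a random example, the variable $z=\tilde f(s,a)/g(s,a)-1$ satisfies
$$E[z]\ge(1-\epsilon/16)(1+\epsilon/4)-1\ge\epsilon/8,\qquad -1\le z\le1/\beta .$$
The update increases $E[\ln g(s,a)]$ by
$$E\ln(1+\lambda z)\ge\frac{\lambda\epsilon}8-\frac{\lambda^2}{\beta^2}=\frac{\epsilon^2\beta^2}{256}.$$
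This expectation starts at $-\ln k$ and never exceeds $0$, so there are fewer than $T$ updates.

Now let $D$ be arbitrary. By standard Chernoff bounds, the following steps use polynomially many examples and all succeed with probability at least $1-\delta/2$.

Draw enough examples to see every state of mass at least $\xi\epsilon$. Let $U$ consist of the states seen, together with $s^\circ$. On $U$, let $g$ be the empirical action frequencies in a fresh sample, and uniform where there is no data. Take this sample large enough to estimate $\pi(s,\cdot)$ within total variation $\epsilon$ at every $s\in U$ of mass at least $\epsilon/|U|$. Then $U$ contributes at most $2\epsilon$ to the error.

Next estimate the mass outside $U$ to within $\epsilon$. If the estimate is at most $2\epsilon$, then any choice of $g$ outside $U$ contributes at most $3\epsilon$. Otherwise the mass is at least $\epsilon$. In that case $D$ conditioned on the complement of $U$ is diffuse and can be sampled by rejection, and the procedure above contributes at most $\epsilon$. The total error is at most $5\epsilon$. $\square$

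*Proof of Corollary 1.* For (1) $\Rightarrow$ (2), apply Theorem 1 with a sufficiently large polynomial $H$. In the version with no fork, use case (b) with $\Delta=e^{-\sqrt H}$. The implication (3) $\Rightarrow$ (1) is immediate.

For (2) $\Rightarrow$ (3), let $\epsilon'=\epsilon^2/(108H)$. Obtain $g_t$ by running the estimator, with error and failure probability $\epsilon'$, on the state-action pairs demonstrated at time $t$. If there are too few pairs, let $g_t$ be uniform. If the expert acts at time $t$ with probability below $\epsilon'$, this step contributes at most $\epsilon'$ to $\Sigma$. Otherwise, polynomially many demonstrations supply enough pairs except with probability $\epsilon'$. Hence $E[\Sigma]\le3H\epsilon'$. Lemma 1 and Jensen's inequality bound the expected loss by $6\sqrt{3H\epsilon'}=\epsilon$. $\square$

## 6 Guarantee with No Extra Demonstrations

Theorem 1 leaves open whether optimality might save a large polynomial factor in demonstrations. The next theorem removes the overhead. In exchange, it is not constructive, and its hypothesis ranges over all environments instead of only Markov ones.

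**Theorem 2.** *Let $\Pi$ have a fork of strength $\kappa$. Let $m,q,H$ be positive integers, and put $\eta=\ln(64m)/q$. Suppose a passive apprentice $L$ with $m$ demonstrations has $V(L)\ge1/2$ for every perfect expert in every environment of horizon $qH+\lceil2/\kappa\rceil$. Then some passive apprentice $L'$ with $m$ demonstrations satisfies*
$$V(L')\ge V(\pi^E)-\sqrt\eta$$
*for every expert in every environment of horizon $H$. If $H=1$, there is also an estimator with expected error at most $2\eta$ from $kqm$ examples.*

To interpret this, let $H_{\rm any}(m)$ be the supremum of the horizons at which some passive apprentice with $m$ demonstrations always comes within $1/2$ of the expert's value. Define $H_{\rm perf}(m)$ in the same way for perfect experts only. Taking $q=\lceil4\ln(64m)\rceil$ gives
$$H_{\rm any}(m)\ \le\ H_{\rm perf}(m)\ \le\ \lceil4\ln(64m)\rceil\big(H_{\rm any}(m)+1\big)+\lceil2/\kappa\rceil .$$
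The corresponding horizon for optimal experts lies between $H_{\rm any}$ and $H_{\rm perf}$. By parts 1 and 3 of Proposition 1, the factor $\log m$ is necessary. Note also that the estimator in the theorem needs at most $k$ examples per step of the demonstrations given to $L$.

Our strategy is to turn a slight weakness of all apprentices into a single test, and then repeat that test. A *task* $\omega$ consists of the dynamics of a horizon-$H$ environment together with an expert. Let $P_\omega$ be the distribution of the expert's trajectory. Let $Q_{L',\omega}$ be that of a passive apprentice $L'$, averaged over its $m$ demonstrations. A *weight* is a positive function on trajectories that is bounded above and bounded away from zero.

**Lemma 5.** *Suppose that for every $L'$ there is a task with $h(P_\omega,Q_{L',\omega})>1-\rho$. Then there is a finitely supported distribution $\Gamma$ on task-weight pairs $(\omega,w)$ such that*
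$$E_\Gamma E_{P_\omega}[1/w]\le\rho^2,\qquad\text{and}\qquad E_\Gamma E_{Q_{L',\omega}}[w]\le1\ \text{ for every }L'.$$

*Proof.* Describe an apprentice by the numbers $\mu(d,\tau)\in[0,1]$, where $d$ is a list of demonstrations and $\tau$ is a partial trajectory. Here $\mu(d,\tau)$ is the probability that the apprentice answers the states of $\tau$ with the actions of $\tau$. These arrays are exactly the solutions of $\mu(d,\emptyset)=1$ and $\sum_a\mu(d,\tau sa)=\mu(d,\tau)$, where $\bot$ has a single null action. They form a convex set that is compact in the product topology.

We have $Q_{L',\omega}(\tau)=\sum_dP_\omega^m(d)\,\mu(d,\tau)\,\theta(\tau)$, where $\theta(\tau)$ is the product of the environment's probabilities along $\tau$. Since $\sum_\tau\theta(\tau)\le k^H$, dominated convergence shows that
$$\Phi_{\omega,w}(L')=E_{Q_{L',\omega}}[w]+E_{P_\omega}[1/w]$$
is a continuous affine function of $\mu$.

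For any distributions $P$ and $Q$, let $w$ be $\sqrt{P/Q}$ clipped to $[1/b,b]$, with $w=1$ where both vanish. Then $Qw+P/w\le2\sqrt{PQ}+(P+Q)/b$ pointwise. Taking $b$ large, the hypothesis shows that every $L'$ has a pair $(\omega,w)$ with $\Phi_{\omega,w}(L')<2\rho$.

By compactness, finitely many pairs suffice for all $L'$. The vectors of their $\Phi$-values form a compact convex set, disjoint from the orthant in which all coordinates are at least $2\rho$. A separating hyperplane gives a distribution $\Gamma$ on these pairs with $E_\Gamma\Phi_{\omega,w}(L')\le2\rho$ for every $L'$.

Let $u=\max_{L'}E_\Gamma E_{Q_{L',\omega}}[w]$ and $v=E_\Gamma E_{P_\omega}[1/w]$. Then $u+v\le2\rho$, so $uv\le\rho^2$. Dividing every weight by $u$ completes the proof. $\square$

Now draw $(\omega_1,w_1),\dots,(\omega_q,w_q)$ independently from $\Gamma$. Run the tasks one after another, and concatenate their experts. For a trajectory with blocks $\tau_1,\dots,\tau_q$, let $W=\prod_iw_i(\tau_i)$. The expectations below include the draw of the tasks.

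**Lemma 6.** *The expert's trajectory satisfies $E[1/W]\le\rho^{2q}$. The trajectory of any passive apprentice with $m$ demonstrations of the concatenated task satisfies $E[W]\le1$.*

*Proof.* The first claim follows from independence of the blocks.

Let $d_i$ be the $i$th blocks of the $m$ demonstrations. The triples $(\omega_i,w_i,d_i)$ are independent. Let $u(d)$ be the supremum, over strategies for a single task, of the expected weight when $(\omega,w)$ is drawn from its posterior given $d$. An apprentice can choose a nearly best strategy for each $d$, so Lemma 5 gives $E[u(d_i)]\le1$.

Condition on all the demonstrations, the apprentice's coins, and $(\omega_l,w_l,\tau_l)$ for $l<i$. This fixes the apprentice's strategy in block $i$, while $(\omega_i,w_i)$ still has its posterior distribution given $d_i$. So the conditional mean of $w_i(\tau_i)$ is at most $u(d_i)$. Applying this for $i=q,\dots,1$ gives $E[W\mid d_1,\dots,d_q]\le\prod_iu(d_i)$. The claim follows because the $d_i$ are independent. $\square$

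*Proof of Theorem 2.* We claim that some $L'$ has $h(P_\omega,Q_{L',\omega})\le\eta/2$ for every task. Suppose not. Then Lemma 5 applies with $\rho=e^{-\eta/2}$, for which $\rho^{2q}=1/(64m)$.

Extend the concatenated task by $c=\lceil2/\kappa\rceil$ steps. In these steps the expert uses fork policies $\pi^{j_1},\dots,\pi^{j_c}$, with independent uniform indices.

- If $W\ge8$, the environment presents $\bot$ in these steps, and the reward is $1$.
- Otherwise it presents $s^\circ$ in each of them. The reward is $1$ if each of these $c$ actions has positive probability under the corresponding fork policy, and $0$ if not.

The expert is perfect for every draw.

By Lemma 6 and Markov's inequality, some demonstration has $W<8$ with probability at most $8m\rho^{2q}=1/8$. So replacing the last $c$ steps of every demonstration by $\bot$ changes the average value of $L$ by at most $1/8$. After this replacement, Lemma 6 applies to $L$, which therefore reaches $W\ge8$ with probability at most $1/8$. Its actions are also independent of the indices $j_1,\dots,j_c$, so it survives the fork with probability at most $(1-\kappa)^c\le e^{-2}$. Thus the average of $V(L)$ over the draw is at most $\frac18+\frac18+e^{-2}<\frac12$. This contradicts the hypothesis and proves the claim. The bound on $V(L')$ follows from $\mathrm{TV}\le\sqrt{2h}$.

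Finally, let $H=1$. Given $m$ examples and its coins, $L'$ defines a random classifier $f$. By the claim, the policy $\bar g(s,a)=\Pr(f(s)=a)$ has error at most $\eta/2$. Let $g$ be the average of $kq$ independent copies of $f$, viewed as policies. For every state $s$,
$$E\big[2h(g(s,\cdot),\bar g(s,\cdot))\big]\le\sum_{a:\ \bar g(s,a)>0}\frac{\mathrm{Var}\,g(s,a)}{\bar g(s,a)}\le\frac1q .$$
Since $\sqrt h$ is a metric, $E[\mathrm{err}(g)]\le2\,\mathrm{err}(\bar g)+1/q\le2\eta$. $\square$
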